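\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}

\title{A sum rule for Hamiltonian testing without time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying a $d$-dimensional Hamiltonian to precision $\eps$ from forward time evolution alone takes total time $\Omega(\min\{1/\eps^2,\sqrt d/\eps\})$. Allen, Caro, Chen, Gur, and Lowe proved this using the Efron--Stein decomposition and a comparison of positive-definite kernels. Escudero Guti\'errez, Lee, and Zur proved it using a continuous-time adversary method. We give a proof of about one page, whose only tools are averaging, the product rule, and one classical integral. It rests on a sum rule: the response of a forward-only algorithm to shifting the energy of a subspace, suitably integrated over the size of the shift, equals the time that the unperturbed algorithm spends in that subspace. The same identity gives the other forward-only lower bounds of Allen et al., for Schatten norms, locality testing, amplitude amplification and estimation, and search with coherent errors.
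\end{abstract}

\section{Introduction}

Quadratic quantum speedups usually come from running a process alternately forward and backward. When the process is the natural evolution of a physical system, the backward step may be unavailable. Tang and Wright~\cite{TW} showed that this matters: in high dimension, amplitude amplification and estimation lose their speedups without inverse queries. Their proof uses compressed oracles. Wang, Carolan, and Childs~\cite{WCC} later strengthened the separation by a hybrid argument, in dimension $\Omega(\eps^{-8})$. Both results concern discrete queries.

For continuous time, the separation was established by Allen, Caro, Chen, Gur, and Lowe~\cite{ACCGL} and by Escudero Guti\'errez, Lee, and Zur~\cite{ELZ}.\footnote{The two groups obtained the $\Omega(1/\eps^2)$ bound independently. The high-precision bound is due to~\cite{ACCGL}; the authors of~\cite{ELZ} then observed that their method gives it too.} Kale and Kallaugher~\cite{KK} have since applied the second of these bounds to further testing problems. Both proofs analyze a random Hamiltonian with many independent entries, and each develops its own machinery to do so. This raises a question: \emph{Is there an elementary reason why forward evolution cannot reach the Heisenberg limit?}

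In this work we give one. The overlap between a perturbed and an unperturbed run of a forward-only algorithm is an exponential sum with nonnegative frequencies. For such a sum, the first derivative at zero determines a weighted integral over the whole real line.

\subsection{Main results}\label{sec:results}

Throughout, $\norm{\cdot}$ is the operator norm of a matrix or the Euclidean norm of a vector, $\norm{\cdot}_p$ is the Schatten $p$-norm, and $T$ is the total evolution time. All projectors are orthogonal.

\paragraph{Hamiltonian certification.} Call a Hamiltonian \emph{admissible} if it is traceless and has operator norm at most $1$. Our main subject is the following task.

\begin{problem}[Hamiltonian certification]\label{prob:cert}
An admissible target $H_0\in\C^{d\times d}$ and a precision $\eps\in(0,1)$ are known. The algorithm may evolve under an unknown admissible $H\in\C^{d\times d}$. Its acceptance probability must be
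\begin{itemize}
\item at least $0.99$ when $H=H_0$;
\item at most $0.01$ when $\norm{H-H_0}_2/\sqrt d\ge\eps$.
\end{itemize}
\end{problem}

We reprove the main theorem of~\cite{ACCGL}, for every dimension and precision and with an explicit constant.

\begin{theorem}[{\cite[Theorem 1.2]{ACCGL}}]\label{thm:main}
Let $d\ge2$ and $\eps\in(0,1)$. There is a target $H_0$ for which every algorithm without time reversal that solves Problem~\ref{prob:cert} has
\[
T\ge\frac1{200}\min\bigg\{\frac1{\eps^2},\frac{\sqrt d}{\eps}\bigg\}.
\]
For $\eps\le1/8$ one may take $H_0=0$.
\end{theorem}

\noindent
The bound is tight~\cite{ACCGL}, whereas time $O(1/\eps)$ suffices with time reversal~\cite{GJWYZ}. We do not revisit the upper bounds, or any bounds for algorithms with time reversal. We do recover all the other forward-only lower bounds of~\cite{ACCGL}, which we state next. None of them is needed for Theorem~\ref{thm:main}.

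\paragraph{Other norms.} We treat a finite $p$ as a constant. For $p=\infty$ we read $1/p$ as $0$, and $x^p$ as $0$ when $0<x<1$.

\begin{theorem}[{\cite[Section 2.3]{ACCGL}}]\label{thm:schatten}
Let $d\ge2$, $\eps\in(0,1)$, and $p\in[2,\infty]$, and measure distance in Problem~\ref{prob:cert} by $\norm{H-H_0}_p/d^{1/p}$. For some target, every algorithm without time reversal has $T=\Omega(\min\{1/\eps^p,\,d^{1-1/p}/\eps\})$.
\end{theorem}

\paragraph{Locality testing.} Here $H$ is an admissible Hamiltonian on $n$ qubits and $d=2^n$. With probability at least $0.99$, the tester must accept if $H$ is $k$-local, and reject if $\norm{H-L}_2/\sqrt d\ge\eps$ for all $k$-local $L$. The following bound was proved for constant $k$ in~\cite[Theorem 1.4]{ACCGL} and for $k\le n/8$ in~\cite{ELZ}. Our proof covers every nontrivial $k$.

\begin{theorem}\label{thm:local}
For $1\le k<n$ and $\eps\in(0,1)$, locality testing without time reversal needs $T=\Omega(\min\{1/\eps^2,\sqrt d/\eps\})$, with an absolute implied constant.
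\end{theorem}

\paragraph{Amplitude amplification and estimation.} Given a known state $\ket u$, a known projector $G$, and a $d$-dimensional oracle $U$, put $a=\norm{GU\ket u}$. Estimation asks for $a$ to within $\eps$, with probability at least $0.99$. Amplification asks for the state $GU\ket u/a$ to within trace distance $0.01$. A fractional query applies the principal power $U^t$ at cost $t\ge0$.

\begin{theorem}[{\cite[Theorem 1.6]{ACCGL}}]\label{thm:amp}
Let $d\ge3$, and allow fractional queries but no inverses. Estimation to precision $\eps\le1/16$ costs $\Omega(\min\{1/\eps^2,\sqrt d/\eps\})$. For $0<\delta\le1/8$, amplification under the promise $a\in[\delta,4\delta]$ costs $\Omega(\min\{1/\delta^2,\sqrt d/\delta\})$.
\end{theorem}

\paragraph{Search with coherent errors.} Either none or exactly $M$ of the $d$ basis states are marked. The oracle fixes the unmarked states and multiplies each marked $\ket x$ by $e^{i\theta_x}$, for a fixed unknown $\theta_x\in[\pi-\Delta,\pi+\Delta]$. With probability at least $0.99$, the algorithm must find a marked element or correctly report that there is none. The case $M=\Theta(1)$ of the next statement is~\cite[Theorem 1.8]{ACCGL}.

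\begin{theorem}\label{thm:search}
For $1\le M\le d$ and $\Delta\in[0,\pi)$, search with coherent errors needs at least $d\Delta/(65M)$ queries without inverses.
\end{theorem}

\subsection{Proof overview}

\subsubsection{Distinguishing task}

We compare $H=0$ with $H=\theta\Pi$, where $\Pi$ is a single projector and $\theta$ is real. Let $\tau(\Pi)$ be the time that the algorithm spends in the range of $\Pi$ when $H=0$. As in the lower bounds for search~\cite{BBBV,FG}, averaging gives a projector of rank $\alpha d$ with $\tau(\Pi)\le\alpha T$. We fix this projector and vary only $\theta$. A tester must detect $\theta\Pi$ for every $\theta$ between roughly $\eps/\sqrt\alpha$ and $1$.

\subsubsection{Lower bound method}

Write $\ket{\psi_H}$ for the final state of the algorithm. The sum rule states that
\begin{equation}\label{eq:sumrule}
\int_{-\infty}^{\infty}\big\lVert\ket{\psi_{\theta\Pi}}-\ket{\psi_0}\big\rVert^2\,\frac{\dd\theta}{\theta^2}=2\pi\,\tau(\Pi).
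\end{equation}
Detecting all strengths $\theta\in[\sigma/2,\sigma]$ contributes $\Omega(1/\sigma)$ to the left-hand side, so $T=\Omega(1/(\alpha\sigma))$. Taking $\alpha\approx\max\{\eps^2,1/d\}$ and $\sigma\approx\eps/\sqrt\alpha$ gives both regimes of Theorem~\ref{thm:main}.

To see why~\eqref{eq:sumrule} holds, expand $\langle\psi_0|\psi_{\theta\Pi}\rangle=\sum_s c_se^{-is\theta}$. Integrating term by term shows that the left-hand side is $2\pi\re\sum_s|s|\,c_s$. Differentiating at zero shows that the right-hand side is $2\pi\sum_s s\,c_s$. Without time reversal, $|s|=s$ in every term.

\subsection{Discussion}

\paragraph{Comparison to the Efron--Stein approach.} The closest work is~\cite{ACCGL}. We take three ideas from it: letting the energy range over an interval, using projectors of adjustable rank, and observing that forward queries accumulate nonnegative frequencies. The identity~\eqref{eq:sumrule} is not stated there, but it can be extracted from their argument, by combining the Plancherel calculation in their Lemma~2.6 with their recursion for the kernel $\min(s,s')$.

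Our contribution consists of two observations. First, the identity has a direct proof. The squared distance to a \emph{fixed} unit vector is an affine function of the state, so single frequencies suffice where~\cite{ACCGL} track pairs of paths. This removes the kernels, Plancherel's theorem, and the recursion. Second, one perturbed subspace is enough. This removes the product ensemble, the Efron--Stein inequality, and the probabilistic estimates in the reductions. Their bound for the product ensemble can itself be deduced from~\eqref{eq:sumrule}; see Appendix~\ref{app:ensemble}.

\paragraph{Comparison to the adversary approach.} The proof in~\cite{ELZ} also starts from the real part of an overlap with the null run. It purifies the random Hamiltonian and adds a specially constructed correction term, so that the resulting progress function grows slowly in time. We differentiate in the strength $\theta$ instead, and only for the final state. No progress function or correction term is needed.

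\paragraph{Related ideas.} Viewing amplitudes as structured functions of the oracle is the premise of the polynomial method~\cite{BBCMW}. Bounds on a response integrated over an unknown frequency are used in broadband sensing~\cite{Pol,AMCHC}. Identities of the form~\eqref{eq:sumrule} are classical in function theory, where the local Dirichlet integral of an inner function equals the modulus of its angular derivative~\cite{RS}. They also appear as sum rules for passive systems~\cite{BLG}, from which we borrow the name. Our proofs rely on none of these results.

\section{Lower bounds from the sum rule}

Section~\ref{sec:reduction} derives Theorem~\ref{thm:main} from the hardness of a distinguishing task, and Section~\ref{sec:proof} proves that hardness. Section~\ref{sec:schatten} treats the other Schatten norms.

\paragraph{Computational model.} We work in the model of~\cite{ACCGL}. An algorithm without time reversal acts on $\C^d$ and an ancilla of any dimension. It fixes a unit vector $\ket\psi$, unitaries $V_0,\dots,V_q$, and durations $t_1,\dots,t_q\ge0$, and it measures the state
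\begin{equation}\label{eq:model}
\ket{\psi_H}=V_q\,e^{-iHt_q}\,V_{q-1}\cdots V_1\,e^{-iHt_1}\,V_0\ket\psi .
\end{equation}
Operators on $\C^d$ act as the identity on the ancilla. Mixed states and intermediate measurements are included by purification. The cost is $T=\sum_jt_j$. Adding a multiple of $I$ to $H$ changes only the global phase of~\eqref{eq:model}. Since trace distance is at most Euclidean distance, the acceptance probabilities on $H$ and $H'$ differ by at most $\norm{\ket{\psi_H}-\ket{\psi_{H'}}}$.

\subsection{Reduction from a single-subspace task}\label{sec:reduction}

\begin{problem}[Single-subspace distinguishing task]\label{prob:single}
Let $\alpha,\sigma>0$, and let $\mathcal P$ be a finite set of projectors on $\C^d$ whose average is $\alpha I$. The acceptance probability must be
\begin{itemize}
\item at least $0.99$ when $H=0$;
\item at most $0.01$ when $H=\theta\Pi$ with $\Pi\in\mathcal P$ and $\sigma/2\le|\theta|\le\sigma$.
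\end{itemize}
\end{problem}

\begin{theorem}\label{thm:single}
Every algorithm without time reversal for Problem~\ref{prob:single} has $T\ge1/(4\alpha\sigma)$.
\end{theorem}

Given this bound, the main theorem is a choice of parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\eps\le1/8$ and take $H_0=0$. Let $\mathcal P$ consist of all diagonal projectors of rank $r$, where
\begin{equation}\label{eq:params}
r=\lceil16\eps^2d\rceil,\qquad \alpha=r/d,\qquad \sigma=4\eps/\sqrt\alpha .
\end{equation}
Then $\sigma\le1$, and $\alpha\le1/2$ because $r\le\lceil d/4\rceil\le d/2$. For $\Pi\in\mathcal P$ and $\sigma/2\le|\theta|\le\sigma$, the Hamiltonian $H=\theta(\Pi-\alpha I)$ is admissible, and
\[
\norm H_2/\sqrt d=|\theta|\sqrt{\alpha(1-\alpha)}\ge\sigma\sqrt\alpha/4=\eps .
\]
It differs from $\theta\Pi$ by a multiple of $I$, so a certification algorithm solves Problem~\ref{prob:single}. Since $\alpha\le32\max\{\eps^2,1/d\}$, Theorem~\ref{thm:single} gives
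\begin{equation}\label{eq:final}
T\ge\frac1{4\alpha\sigma}=\frac1{16\eps\sqrt\alpha}\ge\frac1{100}\min\bigg\{\frac1{\eps^2},\frac{\sqrt d}\eps\bigg\}.
\end{equation}

For $\eps>1/8$ it suffices to show $T\ge64/200$. Let $D=\mathrm{diag}(1,-1,1,-1,\dots)$, with last entry $0$ if $d$ is odd. The Hamiltonians $H_0=D$ and $H=-D$ are admissible and at distance greater than $1$. Telescoping~\eqref{eq:model} gives $0.98\le\norm{\ket{\psi_H}-\ket{\psi_{H_0}}}\le T\norm{H-H_0}=2T$.
\end{proof}

\subsection{Proof of the lower bound for the single-subspace task}\label{sec:proof}

Let $\ket{\phi_j}=V_{j-1}\cdots V_0\ket\psi$ be the state entering the $j$th query when $H=0$, and define
\[
\tau(\Pi)=\sum_{j=1}^q t_j\bra{\phi_j}\Pi\ket{\phi_j}.
\]
This expression is linear in $\Pi$, and $\tau(I)=T$.

\begin{lemma}[Sum rule]\label{lem:sum}
For every algorithm without time reversal and every projector $\Pi$,
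\[
\int_{-\infty}^{\infty}\big\lVert\ket{\psi_{\theta\Pi}}-\ket{\psi_0}\big\rVert^2\,\frac{\dd\theta}{\theta^2}=2\pi\,\tau(\Pi).
\]
\end{lemma}

\begin{proof}
Substituting $e^{-i\theta\Pi t_j}=(I-\Pi)+e^{-i\theta t_j}\Pi$ into~\eqref{eq:model} gives a finite expansion
\[
f(\theta):=\langle\psi_0|\psi_{\theta\Pi}\rangle=\sum_s c_s\,e^{-is\theta},\qquad c_s\in\C .
\]
Each $s$ is a sum of some of the $t_j$, so $s\ge0$. By the product rule and $\ket{\psi_0}=V_q\cdots V_j\ket{\phi_j}$,
\[
\sum_s c_s=f(0)=1,\qquad
\sum_s s\,c_s=if'(0)=\sum_{j=1}^q t_j\bra{\psi_0}V_q\cdots V_j\,\Pi\ket{\phi_j}=\tau(\Pi).
\]
The squared distance in the lemma is $2\re(1-f(\theta))$. Its values at $\theta$ and $-\theta$ therefore add up to $4\re\sum_sc_s(1-\cos s\theta)$. Using the classical integral $\int_0^\infty(1-\cos s\theta)\,\theta^{-2}\,\dd\theta=\pi|s|/2$, we find that the left-hand side equals
\[
4\re\sum_s c_s\int_0^\infty\frac{1-\cos s\theta}{\theta^2}\,\dd\theta
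=2\pi\re\sum_s|s|\,c_s=2\pi\,\tau(\Pi).\qedhere
\]
\end{proof}

The last equality is where time reversal is excluded. With durations of both signs, $f'(0)$ still determines $\sum_s s\,c_s$, but it no longer determines $\sum_s|s|\,c_s$.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The average of $\tau$ over $\mathcal P$ is $\alpha T$, so some $\Pi\in\mathcal P$ has $\tau(\Pi)\le\alpha T$. Correctness requires $\norm{\ket{\psi_{\theta\Pi}}-\ket{\psi_0}}\ge0.98$ whenever $\sigma/2\le|\theta|\le\sigma$. By Lemma~\ref{lem:sum},
\[
2\pi\alpha T\ge0.98^2\cdot2\int_{\sigma/2}^{\sigma}\frac{\dd\theta}{\theta^2}=\frac{2\cdot0.98^2}{\sigma}.
\]
The claim follows because $0.98^2/\pi>1/4$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Extension to all Schatten norms}\label{sec:schatten}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
For $\eps\le1/8$, repeat the proof of Theorem~\ref{thm:main} with
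\[
r=\max\{1,\lceil(4\eps)^pd\rceil\},\qquad\alpha=r/d,\qquad\sigma=4\eps\,\alpha^{-1/p}.
\]
Again $\sigma\le1$ and $\alpha\le1/2$. The Hamiltonian $\theta(\Pi-\alpha I)$ has $r$ eigenvalues equal to $\theta(1-\alpha)$, so for $|\theta|\ge\sigma/2$ its normalized $p$-norm is at least $\sigma\alpha^{1/p}/4=\eps$. Since $\alpha\le2\max\{(4\eps)^p,1/d\}$, Theorem~\ref{thm:single} gives
\[
T\ge\frac1{16\,\eps\,\alpha^{1-1/p}}\ge\frac1{32}\min\bigg\{\frac1{(4\eps)^p},\frac{d^{1-1/p}}\eps\bigg\}.
\]

Now let $\eps>1/8$. If $p<\infty$ or $d\le3$, the claim is only $T=\Omega(1)$, and the pair $\pm D$ proves it as before. If $p=\infty$ and $d\ge4$, take $H_0=D/2$. For $\Pi=\ket x\bra x$ with $D_{xx}=-1$ and for $\theta\in[4/3,3/2]$, the Hamiltonian $H=H_0+\theta(\Pi-I/d)$ is admissible and $\norm{H-H_0}\ge1$. As $H_0$ commutes with $\Pi$, we may absorb $e^{-iH_0t_j}$ into $V_j$. The resulting algorithm distinguishes $\theta\Pi$ from $0$, and one of these $\lfloor d/2\rfloor$ projectors has $\tau(\Pi)\le T/\lfloor d/2\rfloor$. Lemma~\ref{lem:sum} gives $0.98^2/12\le2\pi T/\lfloor d/2\rfloor$, so $T=\Omega(d)$.
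\end{proof}

\appendix

\section{Proofs of the remaining applications}

\subsection{Locality testing}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The Hamiltonian $X^{\otimes n}$ is at distance $1$ from the $k$-local Hamiltonians. Comparing it with $0$ and telescoping gives $T\ge0.98$, which settles $\eps>1/4$.

For $\eps\le1/4$, let $\ell\in\{1,\dots,n\}$ be largest with $2^{-\ell}\ge8\eps^2$. Put $\alpha=2^{-\ell}$ and $\sigma=\eps\sqrt{8/\alpha}$, so that $\sigma\le1$ and $\alpha\le\max\{16\eps^2,1/d\}$. The Pauli strings $g_1=X^{\otimes n}$ and $g_j=Z_{j-1}Z_j$, for $2\le j\le\ell$, commute and are independent. Let $\mathcal P$ consist of the $2^\ell$ projectors
\[
\Pi_b=\prod_{j=1}^{\ell}\frac{I+b_jg_j}2,\qquad b\in\{\pm1\}^\ell .
\]
They sum to $I$, so their average is $\alpha I$. Each $\Pi_b-\alpha I$ expands into distinct nonidentity Pauli strings with coefficients $\pm\alpha$. The $2^{\ell-1}$ strings with a factor $g_1$ act nontrivially on all $n$ qubits, so they are orthogonal to every $k$-local Hamiltonian. Hence, for $\sigma/2\le|\theta|\le\sigma$, the admissible Hamiltonian $\theta(\Pi_b-\alpha I)$ is at distance at least $|\theta|\sqrt{\alpha/2}\ge\eps$ from every $k$-local Hamiltonian. A tester therefore solves Problem~\ref{prob:single}, and Theorem~\ref{thm:single} gives $T\ge1/(4\eps\sqrt{8\alpha})$.
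\end{proof}

\subsection{Amplitude amplification and estimation}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Work in a basis in which $\ket u$ is the uniform superposition, and let $G=I-\ket u\bra u$. For $\delta\le1/8$, choose $\mathcal P,\alpha,\sigma$ as in~\eqref{eq:params} with $\delta$ in place of $\eps$. Since $d\ge3$, we have $\alpha\le\lceil d/4\rceil/d\le2/5$. Let $U=e^{-i\theta\Pi}$ with $\Pi\in\mathcal P$ and $\sigma/2\le|\theta|\le\sigma$. As $|\theta|\le1$, its principal powers are $U^t=e^{-i\theta\Pi t}$, so the model~\eqref{eq:model} applies. Moreover,
\[
GU\ket u=(e^{-i\theta}-1)(\Pi-\alpha I)\ket u,\qquad
a=2\,|\sin(\theta/2)|\sqrt{\alpha(1-\alpha)} .
\]
Thus $|\theta|\sqrt\alpha/2<a\le|\theta|\sqrt\alpha$, and so $\delta<a\le4\delta$.

For estimation, take $\delta=2\eps$. The oracle $U=I$ has $a=0$, so accepting when the estimate is at most $\eps$ solves Problem~\ref{prob:single}. The bound follows as in~\eqref{eq:final}.

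For amplification, average over pairs with disjoint supports to find $\Pi,\Pi'\in\mathcal P$ with $\Pi\Pi'=0$ and $\tau(\Pi)+\tau(\Pi')\le2\alpha T$. Up to phase, the required outputs are the normalizations of $(\Pi-\alpha I)\ket u$ and $(\Pi'-\alpha I)\ket u$, whatever the value of $\theta$. Their overlap has modulus $\alpha/(1-\alpha)\le2/3$, so their trace distance exceeds $0.74$. The output of the circuit on $U=I$ is therefore at trace distance at least $0.37$ from one of them, say the first. Correctness then forces $\norm{\ket{\psi_{\theta\Pi}}-\ket{\psi_0}}\ge1/3$ for $\sigma/2\le|\theta|\le\sigma$. Lemma~\ref{lem:sum} gives $2/(9\sigma)\le4\pi\alpha T$, and we conclude as in~\eqref{eq:final}.
\end{proof}

\subsection{Search with coherent errors}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Here every $t_j$ equals $1$, so $T=q$. By averaging, some diagonal projector $\Pi$ of rank $M$ has $\tau(\Pi)\le Mq/d$. For $\theta\in[-\pi,-\pi+\Delta]$, the unitary $e^{-i\theta\Pi}$ is a valid oracle with $M$ marked elements, while $I$ is the oracle with none. The probabilities of reporting that nothing is marked differ by at least $0.98$. Lemma~\ref{lem:sum} gives $0.98^2\Delta/\pi^2\le2\pi Mq/d$, and $2\pi^3/0.98^2<65$.
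\end{proof}

\section{Proof of the bound for the product ensemble}\label{app:ensemble}

The technical theorem behind~\cite{ACCGL} concerns the following random Hamiltonian. Let $\Pi_1,\dots,\Pi_m$ be projectors with mutually orthogonal ranges, let $\theta_0\ge0$ and $\sigma>0$, and set
\[
\bm H=\sum_{j=1}^m\bm\beta_j\bm\theta_j\Pi_j,\qquad
\bm\beta_j\sim\mathrm{Ber}(\mathsf p),\quad
\bm\theta_j\sim\mathrm{Unif}([\theta_0-\sigma,\theta_0+\sigma]),
\]
with all variables independent. (They also subtract the trace, which affects only a global phase.) None of our applications uses this ensemble, but its hardness follows by switching on one block at a time.

\begin{theorem}[{\cite[Theorem 2.2]{ACCGL}}]
Let $\mathsf p=\Theta(1/m)$. Suppose that an algorithm without time reversal receives $0$ or $\bm H$, each with probability $1/2$, and identifies the case with probability at least $3/5$. Then $T=\Omega(\min\{m/\sigma,\,m\sigma/\theta_0^2\})$.
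\end{theorem}

\begin{proof}
Independently of each other and of the $\bm\theta_j$, draw $\bm K\sim\mathrm{Bin}(m,\mathsf p)$ and a uniformly random ordering $\bm j_1,\dots,\bm j_m$ of the blocks. Put $\bm A_i=\sum_{l\le i}\bm\theta_l\Pi_{\bm j_l}$. Then $\bm A_0=0$, and $\bm A_{\bm K}$ is distributed as $\bm H$.

Fix $i$, and condition on $\bm j_l$ and $\bm\theta_l$ for $l<i$. Since $\bm A_{i-1}$ commutes with every $\Pi_j$, its evolution can be absorbed into the unitaries of the algorithm. For the resulting algorithm $\sum_j\tau(\Pi_j)\le T$, so $\E\,\tau(\Pi_{\bm j_i})\le T/(m-i+1)$. The density of $\bm\theta_i$ at $\theta$ is at most $(\theta_0+\sigma)^2/(2\sigma\theta^2)$. Lemma~\ref{lem:sum} therefore gives
\[
\E\,\big\lVert\ket{\psi_{\bm A_i}}-\ket{\psi_{\bm A_{i-1}}}\big\rVert^2\le\frac B{m-i+1},
\qquad B:=\frac{\pi(\theta_0+\sigma)^2\,T}\sigma .
\]
For $0\le K\le m$ we have $\sum_{i\le K}(m-i+1)^{-1/2}\le\frac Km\sum_{i\le m}i^{-1/2}\le2K/\sqrt m$. Success probability $3/5$ means that the acceptance probabilities in the two cases differ by at least $1/5$. By the triangle inequality, Jensen's inequality, and the independence of $\bm K$,
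\[
\frac15\le\E\,\big\lVert\ket{\psi_{\bm H}}-\ket{\psi_0}\big\rVert\le2\sqrt{B/m}\;\E\bm K=2\mathsf p\sqrt{mB}.
\]
Hence $T\ge m\sigma/\big(100\pi(\mathsf pm)^2(\theta_0+\sigma)^2\big)$. The claim follows from $(\theta_0+\sigma)^2\le4\max\{\theta_0^2,\sigma^2\}$.
\end{proof}

\end{document}
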